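# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: A SHORT PROOF OF THE EQUIVALENCE OF SECOND-ORDER SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider mathematical programs with vanishing constraints (MPVC) with twice continuously differentiable data. Izmailov and Solodov proved that at a strongly stationary point, the second-order sufficient condition tailored to MPVC is equivalent to the classical one, when in both conditions the multiplier may depend on the critical direction. We give a shorter proof of their theorem in its full generality. Instead of converting multipliers of one kind into the other, we compare the constraints themselves. Apart from some products with zero gradient, the active constraints of MPVC are positive multiples of those of the associated relaxed problem, and such factors do not change the values that the Hessians of the Lagrangian take on a critical direction. We also give an example in four variables confirming a conjecture of the same authors: the equivalence fails if one multiplier must serve all directions, even under the MPVC linear independence constraint qualification.

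**Key words:** mathematical program with vanishing constraints, strong stationarity, second-order conditions, Lagrange multipliers.

**AMS subject classifications.** 90C30, 90C33, 90C46

## 1 Introduction

We study the problem

$$\begin{array}{ll} \text{minimize} & f(x) \\ \text{subject to} & H_i(x) \geq 0, \quad G_i(x)H_i(x) \leq 0,\ i = 1, \ldots, m, \end{array} \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $G,H:\mathbf R^n\to\mathbf R^m$ are twice continuously differentiable. This is the *mathematical program with vanishing constraints* (MPVC) of Achtziger and Kanzow [1]: the requirement $G_i(x)\le 0$ is in force only where $H_i(x)>0$.

Throughout, $\bar x$ is a fixed feasible point. As in [1], the indices are divided into five sets

$$I_{+-},\quad I_{+0},\quad I_{0+},\quad I_{0-},\quad I_{00},$$

where the first subscript is the sign of $H_i(\bar x)$ and the second is the sign of $G_i(\bar x)$. We put $I_+=I_{+-}\cup I_{+0}$ and $I_0=I_{0+}\cup I_{0-}\cup I_{00}$. The functions $G_iH_i$, $i\in I_{00}$, will be called the *biactive products*. Their gradients at $\bar x$ are zero.

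There are two natural second-order sufficient conditions for (1.1). The classical one treats it as an ordinary nonlinear program. The tailored one, introduced by Hoheisel and Kanzow [6] and weakened by Izmailov and Solodov [8], uses a Lagrangian without products and tests fewer directions. The following problem, taken from [8, Example 3.1], shows how the two are related.

**Example 1.1** Let $n=2$, $m=1$, $f(x)=(x_1-x_2)^2$, $G(x)=x_1$, $H(x)=x_2$ and $\bar x=0$. The tailored condition asks that $(\xi_1-\xi_2)^2>0$ for nonzero $\xi$ with $\xi_2\ge0$ and $\xi_1\xi_2\le0$. The classical condition tests all nonzero $\xi$ with $\xi_2\geq 0$, but allows any nonnegative multiple of $\xi_1\xi_2$ to be added to the quadratic form. This term is of no help on the first set of directions, and it takes care of all the others.

Izmailov and Solodov [8, Theorem 3.4] showed that the two conditions are equivalent at every strongly stationary point, with no constraint qualification. Their argument has three ingredients:

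- an explicit correspondence between the two multiplier sets [8, (2.11)–(2.13)];
- a formula for the difference of the two Hessians at corresponding multipliers [8, (2.14)];
- descriptions of the critical cones in terms of each kind of multiplier [8, (3.3)–(3.5)].

With these, the cross terms in the Hessian formula are examined over the index sets, separately for each direction of the equivalence. We know of no other proof. Related work includes [7] on complementarity constraints and [3, 5, 9] on second-order conditions for general disjunctive programs.

Our proof needs none of the three ingredients. We fix a critical direction and consider the set of values that the Hessians take on it as the multiplier varies. This set is determined by a convex cone with one generator for each relevant constraint, and multiplying a constraint by a positive function only rescales its generator. The two sets of values therefore differ only by the contribution of the biactive products. All the implications can be read off from this one fact.

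The tools we use are familiar. Complementarity along a critical direction is standard (see, e.g., [4]), and it also underlies [8, (3.3)–(3.5)]. The insensitivity of optimality conditions to rescaling of constraints is folklore. The use of a large multiplier for a biactive product comes from [8], where it is traced to [2, Lemma 3]. What we contribute is the reduction of the theorem to a comparison of generators, and Example 3.1. No result from the literature is assumed in the proofs.

Section 2 recalls the stationarity notions and lists the active constraints. Section 3 contains the proof, followed by the consequence for quadratic growth and the example on the conjecture stated at the end of [8, Section 3].

## 2 First-Order Conditions

The Lagrangian of (1.1) is

$$L(x,\lambda)=f(x)-\langle\lambda^H,H(x)\rangle+\sum_{i=1}^m\lambda_i^{GH}G_i(x)H_i(x),\qquad \lambda=(\lambda^H,\lambda^{GH})\in\mathbf R^m\times\mathbf R^m.$$

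The set $\Lambda$ of Lagrange multipliers at $\bar x$ consists of all $\lambda$ such that

$$\frac{\partial L}{\partial x}(\bar x,\lambda)=0,\qquad \lambda\ge0,\quad \lambda^H_{I_+}=0,\quad \lambda^{GH}_{I_{+-}}=0 .$$

The *relaxed nonlinear programming problem* (RNLP) associated with $\bar x$ is

$$\begin{array}{ll} \text{minimize} & f(x) \\ \text{subject to} & H_{I_{0+}}(x)=0,\quad H_{I_{00}\cup I_{0-}}(x)\ge0,\quad G_{I_{+0}}(x)\le0 . \end{array} \tag{2.1}$$

Its Lagrange multipliers, extended by zeros, are called *MPVC-multipliers*. In terms of the *MPVC-Lagrangian*

$$\mathcal L(x,\mu)=f(x)-\langle\mu^H,H(x)\rangle+\langle\mu^G,G(x)\rangle,\qquad \mu=(\mu^H,\mu^G)\in\mathbf R^m\times\mathbf R^m,$$

they form the set $\mathcal M$ of all $\mu$ such that

$$\frac{\partial \mathcal L}{\partial x}(\bar x,\mu)=0,\qquad \mu^H_{I_+}=0,\quad \mu^H_{I_{00}\cup I_{0-}}\ge0,\quad \mu^G_{I_{+0}}\ge0,\quad \mu^G_{I_{+-}\cup I_0}=0 .$$

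**Definition 2.1** ([6]) The point $\bar x$ is *strongly stationary* if $\mathcal M\ne\emptyset$.

Write every constraint of (1.1) and (2.1) in the form $c(x)\le0$, counting an equality as two inequalities. The functions $c$ that are active at $\bar x$ make up two lists, $\mathcal A$ and $\mathcal R$:

| $i$ in | $\mathcal A$ (MPVC) | $\mathcal R$ (RNLP) |
|---|---|---|
| $I_{+-}$ | none | none |
| $I_{+0}$ | $H_i\cdot G_i$ | $G_i$ |
| $I_{0+}$ | $-H_i,\ \ G_i\cdot H_i$ | $-H_i,\ \ H_i$ |
| $I_{0-}$ | $-H_i,\ \ (-G_i)\cdot(-H_i)$ | $-H_i$ |
| $I_{00}$ | $-H_i,\ \ G_iH_i$ | $-H_i$ |

The table shows the only structural property that we need.

**(P)** *Apart from the biactive products, each member of $\mathcal A$ has the form $pc$, where $c\in\mathcal R$ and $p$ is a $C^2$ function with $p(\bar x)>0$. Every $c\in\mathcal R$ occurs in this way.*

By definition, the functions $L(\cdot,\lambda)$, $\lambda\in\Lambda$, are exactly those sums

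$$f+\sum_c\nu_c\,c,\qquad \nu_c\ge0, \tag{2.2}$$

over $c\in\mathcal A$ whose gradient at $\bar x$ is zero. The functions $\mathcal L(\cdot,\mu)$, $\mu\in\mathcal M$, are described in the same way with $\mathcal R$ in place of $\mathcal A$.

The *critical cone* of (1.1) is

$$C=\{\xi\in\mathbf R^n\mid \langle f'(\bar x),\xi\rangle\le0,\ \ \langle c'(\bar x),\xi\rangle\le0\ \ \forall\,c\in\mathcal A\}. \tag{2.3}$$

Since $(pc)'(\bar x)=p(\bar x)c'(\bar x)$ for $c\in\mathcal R$, and the biactive products have zero gradients, (P) shows that $\mathcal A$ can be replaced by $\mathcal R$ in (2.3).

## 3 Second-Order Optimality Conditions

For $i\in I_{00}$, put $q_i(\xi)=\langle G_i'(\bar x),\xi\rangle\langle H_i'(\bar x),\xi\rangle$. The tailored condition of [6, 8] uses the cone

$$C_2=\{\xi\in C\mid q_i(\xi)\le0\ \ \forall\, i\in I_{00}\}.$$

Define the two sets of Hessian values

$$V(\xi)=\left\{\frac{\partial^2L}{\partial x^2}(\bar x,\lambda)[\xi,\xi]\ \Big|\ \lambda\in\Lambda\right\},\qquad W(\xi)=\left\{\frac{\partial^2\mathcal L}{\partial x^2}(\bar x,\mu)[\xi,\xi]\ \Big|\ \mu\in\mathcal M\right\}.$$

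**Proposition 3.1** *For every $\xi\in C$,*

$$V(\xi)=W(\xi)+\sum_{i\in I_{00}}\mathbf R_+\,q_i(\xi), \tag{3.1}$$

*where the sum is $\{0\}$ if $I_{00}=\emptyset$.*

**Proof.** For a $C^2$ function $c$, set

$$Jc=\big(c'(\bar x),\ c''(\bar x)[\xi,\xi]\big)\in\mathbf R^n\times\mathbf R,$$

and call $c$ *flat* if $c(\bar x)=0$ and $\langle c'(\bar x),\xi\rangle=0$. By the product rule, for any $C^2$ function $p$,

$$J(pc)=p(\bar x)\,Jc\qquad\text{if $c$ is flat.} \tag{3.2}$$

Suppose that a sum (2.2), over $\mathcal A$ or over $\mathcal R$, has zero gradient at $\bar x$. Then

$$0=\langle f'(\bar x),\xi\rangle+\sum_c\nu_c\langle c'(\bar x),\xi\rangle .$$

No term on the right is positive, so

$$\nu_c=0\qquad\text{unless $c$ is flat.} \tag{3.3}$$

Let $K_{\mathcal A}$ and $K_{\mathcal R}$ be the sets of nonnegative combinations of the vectors $Jc$, with $c$ running over the flat members of $\mathcal A$ and of $\mathcal R$, respectively. By (3.3),

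$$V(\xi)=\{r\mid (0,r)\in Jf+K_{\mathcal A}\},\qquad W(\xi)=\{r\mid (0,r)\in Jf+K_{\mathcal R}\}. \tag{3.4}$$

In (P), the function $pc$ is flat exactly when $c$ is, and then (3.2) says that they generate the same ray. The remaining members of $\mathcal A$ are the biactive products, which are flat and satisfy $J(G_iH_i)=(0,2q_i(\xi))$. Hence

$$K_{\mathcal A}=K_{\mathcal R}+\Big(\{0\}\times\sum_{i\in I_{00}}\mathbf R_+\,q_i(\xi)\Big),$$

and (3.4) gives (3.1). ■

We now obtain the theorem of Izmailov and Solodov [8, Theorem 3.4].

**Theorem 3.1** *Let $\bar x$ be a strongly stationary point of problem* (1.1).

*(a) The following three conditions are equivalent:*

$$\forall\,\xi\in C_2\setminus\{0\}\ \ \exists\,\mu\in\mathcal M\ \text{ such that }\ \frac{\partial^2\mathcal L}{\partial x^2}(\bar x,\mu)[\xi,\xi]>0, \tag{3.5}$$

$$\forall\,\xi\in C_2\setminus\{0\}\ \ \exists\,\lambda\in\Lambda\ \text{ such that }\ \frac{\partial^2 L}{\partial x^2}(\bar x,\lambda)[\xi,\xi]>0, \tag{3.6}$$

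$$\forall\,\xi\in C\setminus\{0\}\ \ \exists\,\lambda\in\Lambda\ \text{ such that }\ \frac{\partial^2 L}{\partial x^2}(\bar x,\lambda)[\xi,\xi]>0. \tag{3.7}$$

*(b) Let $\mu\in\mathcal M$, and let $\lambda\in\mathbf R^m\times\mathbf R^m$ satisfy $\lambda^{GH}_{I_{00}\cup I_{0-}}=0$ and*

$$\mu_i^H=\lambda_i^H-\lambda_i^{GH}G_i(\bar x),\qquad \mu_i^G=\lambda_i^{GH}H_i(\bar x),\qquad i=1,\dots,m. \tag{3.8}$$

*Then*

$$\frac{\partial^2 L}{\partial x^2}(\bar x,\lambda)[\xi,\xi]=\frac{\partial^2\mathcal L}{\partial x^2}(\bar x,\mu)[\xi,\xi]\qquad\forall\,\xi\in C .$$

**Proof.** (a) If $\xi\in C_2$, the sum in (3.1) contains zero and no positive number. Thus $V(\xi)$ contains a positive number if and only if $W(\xi)$ does. If $\xi\in C\setminus C_2$, the sum contains $\mathbf R_+$. Since $W(\xi)\neq\emptyset$ by strong stationarity, $V(\xi)$ then always contains a positive number. These two observations prove (a).

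(b) Fix $\xi\in C$. Since $\mu^G_{I_{+-}}=0$, (3.8) gives $\lambda^{GH}_{I_{+-}}=0$. Substituting (3.8) into $\mathcal L$, we get

$$L(\cdot,\lambda)-\mathcal L(\cdot,\mu)=\sum_{i\in I_{+0}}\Big(\frac{H_i}{H_i(\bar x)}-1\Big)\cdot\mu_i^GG_i+\sum_{i\in I_{0+}}\lambda_i^{GH}\big(G_i-G_i(\bar x)\big)\cdot H_i .$$

In each term, the factor before the dot vanishes at $\bar x$. The factor after the dot is flat, by (3.3) in the first sum and because $\pm H_i\in\mathcal R$ in the second. By (3.2), $J$ maps every term to zero. ■

Relations (3.8) are relations (2.11), (2.12) of [8], written without distinguishing the index sets. Part (b) is therefore the first assertion of [8, Theorem 3.4], here obtained on all of $C$ rather than on $C_2$. It plays no role in part (a).

Taking $\xi=0$ in (3.1) shows that $\Lambda\neq\emptyset$ if and only if $\mathcal M\neq\emptyset$. So the equivalence of ordinary and strong stationarity [1] is a special case of Proposition 3.1. If (1.1) has further ordinary equality or inequality constraints, the active ones are added to both lists, (P) still holds, and the proof is unchanged.

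For completeness, we deduce that (3.5) is indeed sufficient for optimality, which is [8, Theorem 3.3]. Once (3.7) is available, the argument is the classical one (cf. [4]). Let

$$\rho(x)=\sum_{i=1}^m\big(\max\{0,-H_i(x)\}+\max\{0,G_i(x)H_i(x)\}\big).$$

**Corollary 3.1** *Let $\bar x$ be a strongly stationary point of problem* (1.1) *satisfying* (3.5). *Then there are $\gamma,\kappa>0$ such that, for all $x$ near $\bar x$,*

$$f(x)-f(\bar x)+\kappa\rho(x)\ge\gamma\|x-\bar x\|^2 .$$

*In particular, quadratic growth holds on the feasible set near $\bar x$, and $\bar x$ is a strict local solution.*

**Proof.** Otherwise there are points $x^k\to\bar x$ with $t_k=\|x^k-\bar x\|>0$ and

$$f(x^k)-f(\bar x)+k\rho(x^k)<t_k^2/k .$$

We may assume that $(x^k-\bar x)/t_k$ converges to a unit vector $\xi$. The inequality gives $f(x^k)-f(\bar x)\le o(t_k)$. As $f(x^k)-f(\bar x)=O(t_k)$, it also gives $\rho(x^k)=o(t_k)$. Since $c\le\rho$ for all $c\in\mathcal A$, it follows that $\xi\in C$.

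By Theorem 3.1, we can choose $\lambda$ for this $\xi$ as in (3.7). Once $k$ exceeds all components of $\lambda$,

$$L(x^k,\lambda)-L(\bar x,\lambda)\le f(x^k)-f(\bar x)+k\rho(x^k)<t_k^2/k .$$

Dividing by $t_k^2$ and passing to the limit yields $\frac{\partial^2L}{\partial x^2}(\bar x,\lambda)[\xi,\xi]\le0$, a contradiction. ■

We close with the question of whether the multipliers in Theorem 3.1(a) can be chosen independently of $\xi$. Recall that *MPVC-LICQ* means linear independence of the gradients $H_i'(\bar x)$, $i\in I_0$, and $G_i'(\bar x)$, $i\in I_{+0}\cup I_{00}$. Izmailov and Solodov conjectured that, even under MPVC-LICQ, the validity of (3.5) with a single $\mu$ does not imply the validity of (3.7) with a single $\lambda$. The next example confirms this; we have not found such an example in the literature.

**Example 3.1** Let $n=4$, $m=2$, $G(x)=(x_1,x_2)$, $H(x)=(x_3,x_4)$, $\bar x=0$, and

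$$f(x)=2a(x)^2+2b(x)^2+x_3^2+x_4^2-4x_3x_4,$$

where $a(x)=x_1+x_3-2x_4$ and $b(x)=x_2+x_4-2x_3$. Then $I_{00}=\{1,2\}$, MPVC-LICQ holds, and

$$\mathcal M=\{0\},\qquad \Lambda=\{0\}\times\mathbf R^2_+,$$

$$C=\{\xi\mid \xi_3\ge0,\ \xi_4\ge0\},\qquad C_2=\{\xi\in C\mid \xi_1\xi_3\le0,\ \xi_2\xi_4\le0\}.$$

Let $\xi\in C_2\setminus\{0\}$. If $\xi_3\xi_4=0$, then $f(\xi)$ is a positive combination of the squares of four independent linear forms, so $f(\xi)>0$. Otherwise $\xi_1,\xi_2\le0$, and so $a(\xi)+b(\xi)\le-(\xi_3+\xi_4)<0$. In this case

$$2a(\xi)^2+2b(\xi)^2\ge\big(a(\xi)+b(\xi)\big)^2\ge(\xi_3+\xi_4)^2\ge4\xi_3\xi_4,$$

and again $f(\xi)>0$. Since $\frac{\partial^2\mathcal L}{\partial x^2}(0,0)[\xi,\xi]=2f(\xi)$, condition (3.5) holds with the single multiplier $\mu=0$.

On the other hand, for any $\lambda\in\Lambda$,

$$\frac12\,\frac{\partial^2L}{\partial x^2}(0,\lambda)[\xi,\xi]=f(\xi)+\lambda_1^{GH}\xi_1\xi_3+\lambda_2^{GH}\xi_2\xi_4 .$$

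At the critical directions $(-1,2,1,0)$, $(2,-1,0,1)$ and $(1,1,1,1)$, both $a$ and $b$ vanish, and this expression equals, respectively,

$$1-\lambda_1^{GH},\qquad 1-\lambda_2^{GH},\qquad \lambda_1^{GH}+\lambda_2^{GH}-2 .$$

These three numbers add up to zero, so they cannot all be positive. Hence no single $\lambda\in\Lambda$ works in (3.7).
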